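# On the Sparsity of Kernel-Based Sequential Greedy Regression

Claude

*Autonomous unpublished manuscript*

The kernel-based sequential greedy algorithm selects one sample point as a center at each step. Its learning rates are stated for at least $n$ steps on $n$ samples, so the number of steps says nothing about sparsity. We count the distinct centers that the algorithm uses when it is never stopped. For a fixed, active coefficient bound and a generic nondegenerate problem in $\mathbb R^d$, this number is $O(n^{1/(2d)})$. The order is attained by a Gaussian kernel in every dimension. Smaller exponents are governed by an eigenvalue, and every exponent between $1/(3d)$ and $1/(2d)$ occurs.

## 1. Introduction

Many kernel methods return an expansion $\sum_{i=1}^n c_iK(x_i,\cdot)$, whose evaluation cost is the number of nonzero coefficients. This number can be reduced by a penalty [1] or by greedy approximation [2–4]. Wang, Wei, and Pan [5] proposed a sequential greedy algorithm because its stopping time $t$ controls sparsity directly. Their learning rates, however, take $t\ge n$, and by then every sample point could have been selected. We ask whether the output is still sparse.

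We first recall the setting. Let $\mathcal X\subset\mathbb R^d$ be compact, and let $(x_i,y_i)$, $i\geq1$, be drawn independently from a distribution $\rho$ on $\mathcal X\times[-M,M]$. Assume that the marginal $\rho_{\mathcal X}$ has support $\mathcal X$. Write $f_\rho$ for the regression function, $\mathbf x=\{x_1,\dots,x_n\}$, and
$$\mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2.$$
Let $K$ be a Mercer kernel, $K_u=K(u,\cdot)$, and $\beta>0$. The algorithm of [5] starts from $f_0=0$ and sets
$$f_{\tau+1}=(1-\alpha_\tau)f_\tau+\alpha_\tau b_\tau K_{\hat x_\tau},\tag{1.1}$$
where $(\alpha_\tau,b_\tau,\hat x_\tau)\in[0,1]\times[-\beta,\beta]\times\mathbf x$ minimizes $\mathcal E_{\mathbf z}(f_{\tau+1})$. Ties are broken arbitrarily. A *population run* is defined in the same way, with $\mathcal E$ and $\mathcal X$ in place of $\mathcal E_{\mathbf z}$ and $\mathbf x$.

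**Definition 1.1.** The number of centers used in $t$ steps is $N(t)=\#\{\hat x_\tau:\tau<t,\ \alpha_\tau b_\tau\ne0\}$. We put $N=\sup_tN(t)$.

To our knowledge, the only bound available so far is $N(t)\le\min\{t,n\}$. Related sparsity results concern exact minimizers [6], algorithms that reoptimize all coefficients [7, 8], or away steps on a fixed polytope [9]. Pieper and Walter [7] point out that without removal steps the selected points accumulate in clusters. We determine the size of these clusters for (1.1).

The size depends on the zigzag motion of the iterates, which is known to slow down Frank–Wolfe methods [10]. Bach [11] described this motion on polytopes for prescribed step sizes. For (1.1) we show that the rescaled motion is the relaxation method of Motzkin and Schoenberg [12] applied to an infeasible system, and that its pattern is almost always periodic. The selected centers therefore follow finitely many short curves, which pass near few sample points.

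Throughout, $\beta$ is fixed and the coefficient bound is active. We do not treat $\beta\to\infty$, or targets that can be represented within the bound.

## 2. Main Results

Let $\mathcal D=\{bK_u:|b|\le\beta,\ u\in\mathcal X\}$, and let $\mathcal C$ be its closed convex hull in $C(\mathcal X)$. With the inner product of $L^2(\rho)$, define
$$f^*=\arg\min_{f\in\mathcal C}\mathcal E(f),\qquad \eta(u)=\langle y-f^*,K_u\rangle .$$
Derivatives of $K_u$ are taken with respect to $u$.

**Assumption 2.1.** We have $f^*=\sum_{j=1}^mp_jg_j$ with $g_j=\beta\sigma_jK_{u_j}$, where $\sigma_j=\pm1$, $p_j>0$, $\sum_j p_j=1$, and the $u_j$ are distinct interior points of $\mathcal X$. Moreover:

(i) Near each $u_j$, $\rho_{\mathcal X}$ has a density bounded above and away from zero. The derivatives of $K_u(x)$ up to order three are jointly continuous for $x\in\mathcal X$ and $u$ near $u_j$.

(ii) $|\eta|$ attains its maximum only at $u_1,\dots,u_m$, and $H_j=-\beta\sigma_j\nabla^2\eta(u_j)$ is positive definite.

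(iii) The functions $K_{u_j}$ and $\partial_kK_{u_j}$ ($j\le m$, $k\le d$) are linearly independent.

(iv) No $g_j$ minimizes $\mathcal E$ over $\mathcal D$.

Conditions (ii) and (iii) are the usual kind of nondegeneracy conditions for sparse problems over measures [6–8]. Condition (iv) prevents the algorithm from jumping onto one of the $g_j$. It implies $m\ge2$.

We next introduce the system that governs the zigzag motion. Let $\Omega$ be the convex set of pairs $\omega=(Q,p)$, where $Q$ is a positive definite $m\times m$ matrix and $p$ is a positive probability vector. Give $A=\{\zeta\in\mathbb R^m:\sum_i\zeta^i=0\}$ the inner product defined by $Q$. With the standard basis $\mathbf e_j$, put
$$a_j=\mathbf e_j-p,\qquad s_j(\zeta)=\frac{1-\langle\zeta,a_j\rangle}{\|a_j\|},\qquad T_j\zeta=\zeta+s_j(\zeta)\frac{a_j}{\|a_j\|}.$$
Thus $T_j$ is the orthogonal projection onto the hyperplane $s_j=0$. We call the $s_j$ *scores*.

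**Definition 2.2.** An *orbit* is a sequence $(\zeta_k,j_k)$ with $s_{j_k}(\zeta_k)=\max_is_i(\zeta_k)$ and $\zeta_{k+1}=T_{j_k}\zeta_k$. It has a *tie* at $k$ if the maximum is attained more than once. A *limit orbit* is a bounded orbit indexed by $\mathbb Z$. The parameter $\omega$ is *stable* if no limit orbit has a tie.

**Theorem 2.3.** *The stable parameters form an open subset of $\Omega$ of full Lebesgue measure. A stable parameter has finitely many limit orbits, and all of them are periodic.*

We call these orbits *cycles*. The parameter of the regression problem consists of the Gram matrix $Q$ of $g_1,\dots,g_m$ and the weights $p$. We identify $\zeta\in A$ with $\sum_i\zeta^ig_i$, so that $a_j=g_j-f^*$. A cycle *splits* if
$$\langle\zeta_{k+1}-\zeta_{l+1},\nabla K_{u_j}\rangle\neq0\quad\text{for some }k,l\text{ with }j_k=j_l=j .$$
It is *simple* if it has period $m$, in which case each index occurs once per period. For $m=2$ the indices alternate, so every parameter is stable and its cycle is simple.

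**Theorem 2.4.** *Under Assumption 2.1, there are constants $c,C>0$, depending only on $\rho,K,\beta$, such that almost surely the following hold for all large $n$.*

(a) *$N\le Cn^{1/(d+1)}$.*

(b) *If $(Q,p)$ is stable, then $N\le Cn^{1/(2d)}$.*

(c) *If in addition every cycle splits, then $N(t)\ge cn^{1/(2d)}$ for all $t\ge Cn^{1/(2d)}$.*

The proof also shows that $N(t)$ exceeds the number of nonzero coefficients of $f_t$ by at most a constant.

Simple cycles give smaller exponents. Let $\Pi$ be the orthogonal projection onto $A^\perp$ in $L^2(\rho)$, and write $\partial_kg_j=\beta\sigma_j\partial_kK_{u_j}$. Define an $md\times md$ matrix $S$ by the blocks
$$S_{ij}=p_jH_i^{-1}\big(\langle\Pi\partial_kg_i,\Pi\partial_lg_j\rangle\big)_{k,l\le d}.$$
By (iii), $S$ is self-adjoint and positive definite for the inner product with matrix $\operatorname{diag}(p_jH_j)$. Let $\gamma>0$ be its least eigenvalue.

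**Theorem 2.5.** *Under Assumption 2.1, suppose that $(Q,p)$ is stable and every cycle is simple. Then almost surely*
$$N\le n^{1/(d(2+\min\{\gamma,1\}))+o(1)}.$$
*If $\gamma<1$ and every population run satisfies*
$$\limsup_{\tau\to\infty}\ \tau^{1+\gamma}\min_j|\hat x_\tau-u_j|>0,\tag{2.1}$$
*then $N=n^{1/(d(2+\gamma))+o(1)}$ almost surely.*

Condition (2.1) says that the slowest mode of $S$ is present in the run. The hypotheses of both lower bounds can be met.

**Corollary 2.6.** *Let $d\ge1$. There is a problem with a Gaussian kernel and uniform inputs on a cube for which almost surely $N(n)\asymp N\asymp n^{1/(2d)}$. For every $s\in(1/3,1/2)$ there is a problem with a $C^\infty$ kernel for which almost surely $N=n^{s/d+o(1)}$.*

## 3. Proof of Theorem 2.3

We show that few index sequences occur and that each produces a tie for few parameters. This scheme comes from the theory of piecewise contractions [13, 14], and bounding the number of sequences by the branching at single points is also a known idea [15]. The theorems in [14] assume locally bi-Lipschitz branches, which projections are not. We obtain both ingredients by comparison with the regular simplex.

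Constants in this section are locally uniform in $\omega$. Put $\hat a_j=a_j/\|a_j\|$. Since $\sum_j p_ja_j=0$ and any $m-1$ of the $a_j$ form a basis of $A$,
$$\sum_jp_j\|a_j\|s_j=1,\qquad \max_js_j(\zeta)\ge c(1+\|\zeta\|),\qquad s_i(T_j\zeta)=s_i(\zeta)-\langle\hat a_i,\hat a_j\rangle s_j(\zeta).\tag{3.1}$$
An *$\varepsilon$-orbit* satisfies the two equations of Definition 2.2 up to errors of size $\varepsilon$. Its *word* is the sequence of letters $j_k$. A word is *$L$-admissible* if neighboring letters differ and any $L$ consecutive letters include all of $1,\dots,m$.

**Lemma 3.1.** (a) *An orbit cannot leave a sufficiently large ball about $0$, and all limit orbits lie in a fixed ball.*

(b) *For each $R$ there are $L$ and $\varepsilon>0$ such that $\varepsilon$-orbits in the ball of radius $R$ have $L$-admissible words.*

(c) *For each $L$ there is $\theta\in(0,1)$ such that the composition of the $T_j$ along an $L$-admissible word of length $k$ has Lipschitz constant at most $C\theta^k$.*

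*Proof.* If $j$ maximizes the score, then (3.1) gives
$$\|T_j\zeta\|^2=\|\zeta\|^2-s_j^2+2s_j/\|a_j\|\le(1-c)\|\zeta\|^2+C.$$
This proves (a).

After a step with letter $j$ we have $s_j=O(\varepsilon)$, so $j$ is not repeated at once. As long as a letter $i$ is not used, the linear functional equal to $1$ on all $\hat a_j$ with $j\ne i$ increases by at least $c/2$ per step. This proves (b).

The linear part of $T_j$ is the orthogonal projection onto $a_j^\perp$, and these subspaces intersect in $0$. So a product containing all of them has norm less than one. There are finitely many products of length $L$, which proves (c). □

**Proposition 3.2.** *Let $\omega$ be stable and $R>0$. There are $\varepsilon>0$, $k_0$, and $q_0$ such that the word of any $\varepsilon$-orbit in the ball of radius $R$ has period $q_0$ after its first $k_0$ letters.*

*Proof.* There is $\delta>0$ such that, for small $\varepsilon$ and large $k$, the top score exceeds all others by $\delta$ at every index with $k$ predecessors. Otherwise, compactness gives a bounded left-infinite orbit ending in a tie, and this extends to a limit orbit.

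By Lemma 3.1, two states preceded by the same $k$ letters are within $C(\theta^k+\varepsilon)$ of each other. For large $k$ and small $\varepsilon$, they therefore select the same letter. Each letter is then a function of the previous $k$ letters, so we can take $k_0=k+m^k$ and $q_0=(m^k)!$. □

For a left-infinite $L$-admissible word $\mathbf j=(\dots,j_{-2},j_{-1})$ and $i\ne l$, define
$$\phi_{\mathbf j,i,l}(\omega)=\lim_{k\to\infty}(s_i-s_l)(T_{j_{-1}}\cdots T_{j_{-k}}0).$$
Here the letters need not maximize the scores. Lemma 3.1(c) persists for nearby complex parameters, so these functions are real analytic on $\Omega$. They and their derivatives depend continuously on $\mathbf j$, which ranges over a compact set.

**Proposition 3.3.** *Fix $L$. On some neighborhood of $\omega_0=(I,(1/m,\dots,1/m))$, none of the $\phi_{\mathbf j,i,l}$ has a zero. Moreover, every $\omega_1\in\Omega$ has a neighborhood $U_0$ and constants $C,\mu>0$ such that*
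$$\operatorname{meas}\{\omega\in U_0:|\phi_{\mathbf j,i,l}(\omega)|\le\delta\}\le C\delta^\mu\quad\text{for all }\mathbf j,\ i\neq l,\ \delta>0.\tag{3.2}$$

*Proof.* At $\omega_0$, a step with letter $j$ sets $s_j$ to zero and adds $s_j/(m-1)$ to every other score. So the scores of the limiting states along $\mathbf j$ are nonnegative and have a constant positive sum.

A positive score stays positive until its letter is used. Hence steps of positive length occur arbitrarily far in the past. Such a step is followed by another one, because neighboring letters differ. Thus all steps have positive length. Now $(m-1)s_i$ is the total length of the steps since the last use of $i$, so the scores are distinct. Compactness proves the first claim.

Since $\Omega$ is connected, each $\phi_{\mathbf j,i,l}$ has a nonzero directional derivative of some order $k\geq0$ at $\omega_1$. This derivative stays away from zero for nearby words and parameters. If $k=0$, the local estimate is trivial. Otherwise we apply, on parallel lines, the sublevel estimate [16]: if $|\phi^{(k)}|\ge c$ on an interval, then $\{|\phi|\le\delta\}$ has measure at most $C_k(\delta/c)^{1/k}$. A finite cover of the set of words gives (3.2). □

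Consider all finite systems of affine equations in $\zeta$ of the form
$$(s_i-s_l)(T_{j_{k-1}}\cdots T_{j_0}\zeta)=0.\tag{3.3}$$
The minors of their augmented matrices form a countable family of analytic functions of $\omega$. Call $\omega$ *typical* if every such minor that vanishes at $\omega$ vanishes identically. Almost every parameter is typical.

A finite system that is solvable at one typical parameter is solvable at all of them, because the ranks agree. The same holds for infinite systems, because a decreasing chain of affine subspaces of $A$ is eventually constant.

**Proposition 3.4.** *At a typical parameter, every forward orbit has finitely many ties.*

*Proof.* Suppose an orbit has infinitely many ties. Its word is $L$-admissible for some $L$, and its initial point solves infinitely many equations (3.3) along this word. Choose a typical $\omega'$ in the neighborhood of $\omega_0$ given by Proposition 3.3. The same equations have a solution at $\omega'$.

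Along a subsequence of the tie times, the pair $(i,l)$ is constant and the preceding letters converge to a left-infinite word $\mathbf j$. Lemma 3.1(c) then gives $\phi_{\mathbf j,i,l}(\omega')=0$, a contradiction. □

**Proposition 3.5.** *Let $\omega_1$ be typical and $\varepsilon>0$. There is a neighborhood $U$ of $\omega_1$ such that the number $\mathcal N_k$ of words of length $k$ occurring in limit orbits with parameters in $U$ is $O(e^{\varepsilon k})$.*

*Proof.* Let $B$ be a large closed ball as in Lemma 3.1(a). Let $\nu_k$ be the largest number of ties in an $\omega_1$-orbit of length $k$ in $B$. We claim that $\nu_k=o(k)$.

If not, there are $\delta>0$ and orbits of lengths $k\to\infty$ with at least $2\delta k$ ties. Restart each at the index $i$ that minimizes the number of ties before $i$ minus $\delta i$. At least $\delta k$ steps remain, and every initial segment of length $l$ of the remainder has at least $\delta l$ ties. Ties persist in limits, so a limit of these orbits contradicts Proposition 3.4.

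Fix $l$ with $m^{\nu_l}\le e^{\varepsilon l}$. At $\omega_1$, at most $m^{\nu_l}$ words of length $l$ can start from a given point of $B$. A word that is impossible from that point is also impossible for nearby points and parameters. By compactness, there are $r>0$ and $U$ such that any subset of $B$ of diameter at most $r$ starts at most $e^{\varepsilon l}$ words of length $l$, counting all parameters in $U$.

Take $k_1$ large and then shrink $U$. By Lemma 3.1(c), the states of limit orbits that follow a given word of length $k\ge k_1$ form a set of diameter at most $r$. Hence $\mathcal N_{k+l}\le e^{\varepsilon l}\mathcal N_k$ for $k\geq k_1$. □

*Proof of Theorem 2.3.* Lemma 3.1(a) and compactness show that the unstable set is closed. Let $\omega_1$ be typical, and take $L,\theta,\mu,U_0$ as above. Choose $\varepsilon$ with $e^\varepsilon\theta^\mu<1$, and then $U\subset U_0$ by Proposition 3.5.

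For each of the $\mathcal N_k$ words, choose a left-infinite $L$-admissible word $\mathbf j$ ending in it. An unstable $\omega\in U$ satisfies $|\phi_{\mathbf j,i,l}(\omega)|\le C\theta^k$ for one of these words and some $i\ne l$. By (3.2), such parameters have measure $O(e^{\varepsilon k}\theta^{\mu k})$, which tends to zero. Countably many sets $U$ cover the typical parameters, so the unstable set is null.

The last assertion follows from Proposition 3.2, since a limit orbit is determined by its word. □

## 4. Proof of Theorem 2.4

Put $h=n^{-1/d}\log^3n$. All statements below hold almost surely for large $n$. We begin by counting sample points near a curve. The bound must be uniform, because our curves depend on the sample. For straight lines in the plane, a related estimate is given in [17].

**Lemma 4.1.** *Let $U$ be a small fixed ball about some $u_j$, and let $C_0\ge1$.*

(a) *Every point of $U$ is within $h$ of $\mathbf x$. A ball in $U$ of radius $r\ge h$ contains $O(nr^d)$ sample points.*

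(b) *Let $v_1,\dots,v_k\in U$, and let $\hat x_i\in\mathbf x$ satisfy $|\hat x_i-v_i|\le C_0\operatorname{dist}(v_i,\mathbf x)$. Then*
$$\#\{\hat x_i\}\le C\Big(n^{1/d}\sum_i|v_{i+1}-v_i|+\log^2n\Big).$$

(c) *If also $|v_{i+1}-v_i|=O(n^{-1/d})$ and $|v_k-v_1|\ge h$, then $\#\{\hat x_i\}\ge cn^{1/d}|v_k-v_1|$.*

*Proof.* Tile a neighborhood of $U$ by cubes of side $\ell=Jn^{-1/d}$, and call two cubes adjacent if they touch. There are at most $Cne^{C_ds}$ connected families of $s$ cubes. A given family has more than $\varepsilon s$ empty cubes with probability at most $2^se^{-c\varepsilon J^ds}$. It contains more than $C's$ sample points with probability at most $e^{(CJ^d-C')s}$.

Given $\varepsilon\le1/2$, choose $J$ and then $C'$ large. By the Borel–Cantelli lemma, every connected family of $s\ge\log^2n$ cubes has at most $\varepsilon s$ empty cubes and at most $C's$ sample points. This gives (a).

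Let $\mathcal P$ be the family of cubes meeting the polygon through the $v_i$, and put $R_i=\operatorname{dist}(v_i,\mathbf x)$. Add to $\mathcal P$ all cubes meeting a closed ball $B(v_i,C_0R_i)$. The resulting family $\mathcal Q$ is connected and contains all the $\hat x_i$.

Balls with $R_i\le2\sqrt d\,\ell$ add $O(|\mathcal P|)$ cubes. From the other balls, choose a disjoint subfamily whose triples cover them all. Each chosen ball contains at least $c(R_i/\ell)^d$ empty cubes. Thus
$$|\mathcal Q|\le C|\mathcal P|+C_1\#\{\text{empty cubes in }\mathcal Q\},$$
where $C_1$ depends only on $d$ and $C_0$. With $\varepsilon\le1/(2C_1)$ we obtain $|\mathcal Q|\le\max\{2C|\mathcal P|,\log^2n\}$. This proves (b).

In (c), $\mathcal P$ has at least $c|v_k-v_1|/\ell$ cubes, and at least half of them are nonempty. Each nonempty cube is within $O(\ell)$ of some $v_i$, and hence of $\hat x_i$. A single point is this close to only $O(1)$ cubes. □

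**Lemma 4.2.** *A minimizer of $\mathcal E_{\mathbf z}$ over $\mathcal C$ has the form in Assumption 2.1. Its centers, weights, and Hessians, and the empirical Gram matrix of the functions in* (iii)*, converge to their population values.*

*Proof.* Empirical integrals converge uniformly over compact sets of continuous functions. Since $\mathcal C$ is compact and $f^*$ is unique, empirical minimizers converge uniformly to $f^*$. Hence the empirical version $\eta_n$ of $\eta$ converges uniformly, and in $C^2$ near the $u_j$.

It follows that $|\eta_n|$ has exactly one local maximizer near each $u_j$, and its global maximizers are among these. Write the minimizer as $\int K_u\,d\mu(u)$ with $\|\mu\|\le\beta$. First-order optimality forces $\mu$ to have total variation $\beta$, to be supported on the global maximizers, and to have the sign of $\eta_n$. The weights converge by (iii). □

From now on, the inner product and the symbols $f^*,u_j,p_j,g_j,H_j,A,\Pi,T_j,s_j,S$ refer to this empirical problem. By Lemma 4.2, the constants are uniform in $n$. Propositions 4.3–4.5 also apply to population runs, with $h=0$.

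Define
$$D(e)=-\langle y-f^*,e\rangle,\qquad F(e)=D(e)+\tfrac12\|e\|^2=\tfrac12\big(\mathcal E_{\mathbf z}(f^*+e)-\mathcal E_{\mathbf z}(f^*)\big).$$
The linear functional $D$ is nonnegative on $\mathcal C-f^*$. It vanishes on $A'=A+\operatorname{span}\{\partial_kg_j\}$.

If $g\in\mathcal D$ and $D(g-f^*)$ is small, then by (ii) we have $g=b\sigma_jK_u$ with $D(g-f^*)\asymp\beta-b+|u-u_j|^2$. Therefore $\operatorname{dist}(e,A)^2$ and $\operatorname{dist}(e,A')$ are $O(D(e))$ on $\mathcal D-f^*$. By convexity, the same holds on $\mathcal C-f^*$. Write $e=z+w$ with $z\in A$ and $w=\Pi e$. Using (iii), we obtain
$$\|w\|^2\le CD(e),\qquad\|w\|\le C\sum_j|\langle w,\nabla g_j\rangle|+CD(e),\qquad e\in\mathcal C-f^*.\tag{4.1}$$

A step of size $\alpha$ from $e$ towards $a$ lowers $F$ by $\alpha\Lambda-\frac12\alpha^2\|a-e\|^2$, where
$$\Lambda(a,e)=D(e)-D(a)-\langle e,a\rangle+\|e\|^2.$$
For $u$ in a small fixed ball $U_j$ about $u_j$, put
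$$a_j(u)=\beta\sigma_jK_u-f^*,\qquad\Phi_j(u,e)=\frac{\Lambda(a_j(u),e)}{\|a_j(u)-e\|}.$$
The function $\Phi_j(\cdot,0)$ has a maximum at $u_j$ with Hessian $-H_j/\|a_j\|$. For small $e$, $\Phi_j(\cdot,e)$ is therefore uniformly strongly concave on $U_j$. By the implicit function theorem, its maximizer $v_j(e)$ has bounded first and second derivatives. Linearizing $\nabla_u\Phi_j=0$ gives
$$v_j(e)=u_j-H_j^{-1}\langle E_je,\nabla g_j\rangle+O(\|e\|^2),\qquad E_je=e+\frac{D(e)-\langle z,a_j\rangle}{\|a_j\|^2}a_j.\tag{4.2}$$
By Lemma 4.1(a), the maximum $\overline\Phi_j(e)$ of $\Phi_j(\cdot,e)$ over $\mathbf x\cap U_j$ satisfies
$$\overline\Phi_j(e)\ge\Phi_j(u_j,e)-Ch^2,\qquad\overline\Phi_j(e)=\frac{D(e)-\langle z,a_j\rangle}{\|a_j\|}+O(\|e\|^2+h^2).\tag{4.3}$$
Finally, write $e_\tau=f_\tau-f^*=z_\tau+w_\tau$ and $D_\tau=D(e_\tau)$.

**Proposition 4.3.** *We have $F(e_\tau)\le C(1/\tau+h^2)$. For $\tau$ beyond a constant $\tau_0$, $\alpha_\tau>0$ if and only if $\max_j\overline\Phi_j(e_\tau)>0$. In that case, for a maximizing index $j=j_\tau$ and $v_\tau:=v_j(e_\tau)$,*
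$$b_\tau=\beta\sigma_j,\qquad\alpha_\tau=\frac{\overline\Phi_j(e_\tau)}{\|a_j(\hat x_\tau)-e_\tau\|}<\frac12,\qquad|\hat x_\tau-v_\tau|\le C_0\operatorname{dist}(v_\tau,\mathbf x).\tag{4.4}$$

*Proof.* The first bound follows the standard argument of [2, 3]. Moving each $u_j$ in $f^*$ to a nearest sample point gives an error $\tilde e$ with $F(\tilde e)=O(h^2)$. By convexity, one of the moved terms has $\Lambda\ge F(e_\tau)-F(\tilde e)$. So for every $\alpha\in[0,1]$,
$$F(e_{\tau+1})-F(\tilde e)\le(1-\alpha)(F(e_\tau)-F(\tilde e))+C\alpha^2.$$
Take $\alpha=2/(\tau+2)$ and use induction.

Thus $e=e_\tau$ is small for $\tau\ge\tau_0$. Since $f^*\notin\mathcal D$, we have $\|a-e\|\ge c$ for all $a\in\mathcal D-f^*$. A step with $\alpha_\tau>0$ then needs $\Lambda(a,e)>0$, which implies $D(a)=O(\|e\|)$. So $a=b\sigma_jK_u-f^*$ with $(b,u)$ near $(\beta,u_j)$.

The best step size is $\Lambda/\|a-e\|^2$, which is small, and it lowers $F$ by $\frac12(\Lambda/\|a-e\|)^2$. The derivative of $\Lambda/\|a-e\|$ in $b$ is close to $\max|\eta|/\|a_j\|>0$, so $b=\beta$. The last inequality in (4.4) follows from the two-sided bounds on the Hessian of $\Phi_j$. □

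In particular, a center first used after time $\tau_0$ keeps a nonzero coefficient forever. We call $v_\tau$ the *ideal center*. The bound on $F$ gives only $\|e_\tau\|=O(\tau^{-1/2}+h)$, which we now improve.

**Proposition 4.4.** *For all $\tau\ge1$, $\|e_\tau\|\le C(1/\tau+h)$. For $\tau_0\le\tau\le c/h^2$, we have $\alpha_\tau\asymp D_\tau\asymp1/\tau$ and $\|z_\tau\|\le C/\tau$.*

*Proof.* *Step 1: fixed times.* We claim that $D_\tau\ge c_\tau>0$ for each fixed $\tau$. This holds for $D_0=\beta\max|\eta_n|$. For the induction step, use
$$D_{\tau+1}=(1-\alpha_\tau)D_\tau+\alpha_\tau D(b_\tau K_{\hat x_\tau}-f^*).\tag{4.5}$$
If $D_{\tau+1}$ were very small compared with $c_\tau$, then $\alpha_\tau$ would be near $1$ and $f_{\tau+1}$ would be near some $g_j$. But $\mathcal E_{\mathbf z}(f_{\tau+1})\le\mathcal E_{\mathbf z}(f_1)\to\min_{\mathcal D}\mathcal E$, because the sample becomes dense. This contradicts (iv).

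*Step 2: the component in $A$.* Let $\tau\ge\tau_0$, and suppose $D_\tau\ge C_1h^2$ with $C_1$ large. Put $\varepsilon=\|e_\tau\|+h$, which is small if $\tau_0$ is large. Since $\max_j(-\langle z,a_j\rangle)\ge c\|z\|$, formulas (4.1), (4.3), and (4.4) give, with $j=j_\tau$,
$$\alpha_\tau\asymp D_\tau+\|z_\tau\|,\qquad\langle z_\tau,a_j\rangle=-\alpha_\tau\|a_j\|^2+O(D_\tau+\varepsilon\alpha_\tau),$$
$$z_{\tau+1}=z_\tau+\alpha_\tau\big(a_j+O(\varepsilon)\big).\tag{4.6}$$
Consequently,
$$\|z_{\tau+1}\|^2\le\|z_\tau\|^2-c\alpha_\tau^2+C\alpha_\tau D_\tau\le(1-c')\|z_\tau\|^2+C'D_\tau^2.$$
Also $D_{\tau+1}\ge(1-\alpha_\tau)D_\tau$, and $\alpha_\tau$ is small. Together with Step 1, this shows that $\|z_\tau\|/D_\tau$ stays bounded. Hence $\alpha_\tau\asymp D_\tau$ and $1/D_{\tau+1}\le1/D_\tau+C$.

By induction, both $D_\tau\ge c/\tau$ and $D_\tau\ge C_1h^2$ persist until $\tau$ reaches a small multiple of $h^{-2}$. Proposition 4.3 gives $D_\tau\le C/\tau$ in this range.

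There is a constant $L$ such that, beyond a constant time, any $L$ consecutive steps in this range use every index. Indeed, suppose $i$ is missing, and apply to (4.6) the linear functional equal to $1$ on all $a_j$ with $j\ne i$. Summing gives $cL/\tau\le C/\tau$.

*Step 3: the component in $A^\perp$.* In the same range, put $W_\tau=w_\tau/D_\tau$, $\kappa_\tau=1+h\tau$, and $\delta_\tau=\hat x_\tau-u_j$. Since $\|e_\tau\|^2=O(1/\tau)$, formulas (4.2) and (4.4) give
$$\delta_\tau=-H_j^{-1}\langle w_\tau,\nabla g_j\rangle+O(\kappa_\tau/\tau),\qquad|\delta_\tau|^2=O(1/\tau).$$
Taylor's formula gives
$$\begin{aligned}w_{\tau+1}&=(1-\alpha_\tau)w_\tau+\alpha_\tau\Pi(\delta_\tau\cdot\nabla g_j)+O(\alpha_\tau|\delta_\tau|^2),\\ D_{\tau+1}&=(1-\alpha_\tau)D_\tau+O(\alpha_\tau|\delta_\tau|^2).\end{aligned}\tag{4.7}$$
The last error term is nonnegative by (4.5). It follows that $W_{\tau+1}-W_\tau=O((\|W_\tau\|+\kappa_\tau)/\tau)$ and, for large $\tau$,
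$$\|W_{\tau+1}\|^2\le\|W_\tau\|^2-\frac c\tau|\langle W_\tau,\nabla g_{j_\tau}\rangle|^2+\frac C\tau\big(\kappa_\tau\|W_\tau\|+\kappa_\tau^2\big).$$
Sum this over $L$ steps. Every index occurs, so the second inequality in (4.1) yields
$$\|W_{\tau+L}\|^2\le(1-c/\tau)\|W_\tau\|^2+C\kappa_\tau^2/\tau.$$
Since $\kappa_\tau$ is nondecreasing, induction gives $\|W_\tau\|\le C\kappa_\tau$. This proves the bound on $e_\tau$ for $\tau\le c/h^2$. For larger $\tau$, use $\|e_\tau\|^2\le2F(e_\tau)\le Ch^2$. □

**Proposition 4.5.** *Suppose the population parameter is stable, and let $q$ be a common period of its cycles. There is a constant $\tau_1$ such that, for $\tau_1\le\tau\le1/h$, the indices $j_\tau$ follow the word of a cycle. The periodic solution of $\zeta^*_{\tau+1}=T_{j_\tau}\zeta^*_\tau$ is within $o(1)$ of this cycle as $n\to\infty$. In this range, with $j=j_\tau$,*
$$v_\tau-u_j=D_\tau\xi_\tau+\varrho_\tau,\qquad\xi_\tau=-H_j^{-1}\langle\zeta^*_{\tau+1}+W_\tau,\nabla g_j\rangle,\tag{4.8}$$
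$$\varrho_\tau=O(\tau^{-2}),\qquad\varrho_{\tau+q}-\varrho_\tau=O(\tau^{-3}+h/\tau),\qquad v_{\tau+q}-v_\tau=O(\tau^{-2}).\tag{4.9}$$

*Proof.* Here $e_\tau=O(1/\tau)$. A step towards the ideal center would map $e$ to
$$e+\Phi_j(v_j(e),e)\frac{a_j(v_j(e))-e}{\|a_j(v_j(e))-e\|}=E_je+R_j(e),$$
where $R_j$ has bounded second derivatives and vanishes at $0$ together with its first derivative. Replacing $v_\tau$ by $\hat x_\tau$ changes $\Phi_j$ by $O(h^2)$ and the unit vector by $O(h)$. Thus
$$e_{\tau+1}=E_je_\tau+R_j(e_\tau)+O(h/\tau).\tag{4.10}$$
The map $E_j$ preserves $D$ and $w$, and it acts on $z/D$ as $T_j$. So $D_\tau$ and $w_\tau$ change by $O(\tau^{-2})$ per step. By (4.3), the bounded sequence $z_\tau/D_\tau$ satisfies the orbit equations up to $O(1/\tau)$. The empirical parameter converges to the population one, so Proposition 3.2 shows that $j_\tau$ has period $q_0$ from a constant time $\tau_1$ on.

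The periodic solution $\zeta^*$ exists and is unique by Lemma 3.1(c). Put $\Delta_\tau=z_\tau-D_\tau\zeta_\tau^*$, and let $T_j'$ be the linear part of $T_j$. Then (4.10) gives
$$\Delta_{\tau+1}=T_j'\Delta_\tau+(I-\Pi)R_j(e_\tau)-D(R_j(e_\tau))\zeta_{\tau+1}^*+O(h/\tau).\tag{4.11}$$
By Lemma 3.1(c), $\Delta_\tau=O(\tau^{-2})$. Taking $\tau$ near $1/h$ shows that $\zeta^*$ is an $o(1)$-orbit for the population parameter. There are finitely many words of period $q_0$, so for large $n$ the word is that of a cycle, and $\zeta^*$ is close to this cycle. In particular, both have period $q$.

From $e_\tau=D_\tau\zeta_\tau^*+w_\tau+\Delta_\tau$ we get $e_{\tau+q}-e_\tau=O(\tau^{-2})$, and hence the last bound in (4.9). Therefore $R_j(e_\tau)$ and the remainder in (4.2) change by $O(\tau^{-3})$ over a period. Subtracting (4.11) at times $\tau+q$ and $\tau$ gives $\Delta_{\tau+q}-\Delta_\tau=O(\tau^{-3}+h/\tau)$. Finally, substitute $E_je_\tau=D_\tau\zeta^*_{\tau+1}+w_\tau+T_j'\Delta_\tau$ into (4.2). □

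*Proof of Theorem 2.4.* By (4.2), (4.4), and Proposition 4.4, every center used after time $t_*\ge\tau_0$ is within $C(1/t_*+h)$ of some $u_j$. Lemma 4.1(a) gives $N\le t_*+Cn(1/t_*+h)^d$. The choice $t_*\asymp n^{1/(d+1)}$ proves (a).

For (b), divide the steps into three ranges. Those before $t_*$ contribute at most $t_*$ centers. Those after $1/h$ contribute $O(nh^d)=O(\log^{3d}n)$. In between, apply Lemma 4.1(b) to each residue class modulo $q$. This gives
$$N\le t_*+Cn^{1/d}\sum_{t_*\le\tau\le1/h-q}|v_{\tau+q}-v_\tau|+C\log^{3d}n.\tag{4.12}$$
By (4.9), the sum is $O(1/t_*)$. Taking $t_*\asymp n^{1/(2d)}$ proves (b).

For (c), keep this $t_*$. The vector $W_\tau$ changes by $O(1/\tau)$ over a period. Since the cycle splits, two of the vectors $\xi_\tau$ with $\tau\in[t_*,t_*+q]$ differ by at least a positive constant. By (4.8), one of these times has $|v_\tau-u_{j_\tau}|\ge c/t_*$.

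Follow its residue class up to time $C_2t_*$, with $C_2$ so large that the distance from $u_{j_\tau}$ has fallen below $c/(2t_*)$. Successive points are $O(t_*^{-2})=O(n^{-1/d})$ apart. Lemma 4.1(c) gives at least $cn^{1/d}/t_*\asymp n^{1/(2d)}$ distinct centers. □

## 5. Proofs of Theorem 2.5 and Corollary 2.6

*Proof of Theorem 2.5.* Apply Proposition 4.5 with $q=m$. Let $\zeta^{(j)}$ be the value of $\zeta^*$ just after the index $j$ is used. Define $\Xi_\tau\in\mathbb R^{md}$ by the blocks
$$\Xi_\tau^j=-H_j^{-1}\langle\zeta^{(j)}+W_\tau,\nabla g_j\rangle.$$
Then $\Xi_\tau$ is bounded, it changes by $O(1/\tau)$ per step, and $\xi_\tau=\Xi_\tau^{j_\tau}$. Since $\delta_\tau=D_\tau\xi_\tau+O(\tau^{-2}+h)$, formula (4.7) gives
$$W_{\tau+1}=W_\tau+\alpha_\tau\Pi(\xi_\tau\cdot\nabla g_{j_\tau})+O(\tau^{-2}+h).$$
Let $\Theta_\tau=\alpha_\tau+\dots+\alpha_{\tau+m-1}$. Summing (4.6) over a period gives $\sum_k\alpha_ka_{j_k}=O(\tau^{-2})$. Up to scaling, the only linear relation among the $a_j$ is $\sum_j p_ja_j=0$. So the step with index $j$ has size $p_j\Theta_\tau+O(\tau^{-2})$. Hence
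$$\Xi_{\tau+m}=(I-\Theta_\tau S)\Xi_\tau+O(\tau^{-2}+h),\qquad D_{\tau+m}=\big(1-\Theta_\tau+O(\tau^{-2})\big)D_\tau.\tag{5.1}$$
We measure $\Xi_\tau$ in the norm for which $S$ is self-adjoint.

*Upper bound.* Fix $0<\gamma_-<\min\{\gamma,1\}$. For large $n$, all eigenvalues of $S$ exceed $\gamma_-$. By (5.1), $D_\tau^{-\gamma_-}|\Xi_\tau|$ increases by at most $C\tau^{\gamma_-}(\tau^{-2}+h)$ per period. Thus $|\Xi_\tau|\le C(\tau^{-\gamma_-}+h\tau)$. Together with (4.8), (4.9), and (5.1), this gives
$$|v_{\tau+m}-v_\tau|\le C(\tau^{-2-\gamma_-}+h/\tau).\tag{5.2}$$
For $t_*\asymp n^{1/(d(2+\gamma_-))}$, formula (4.12) now yields $N=O(t_*)$. Let $\gamma_-$ increase to $\min\{\gamma,1\}$.

*Lower bound.* Fix $\gamma_+\in(\gamma,1)$ below all population eigenvalues that exceed $\gamma$. Let $\Xi_\tau'$ be the component of $\Xi_\tau$ belonging to the eigenvalues of $S$ below $\gamma_+$, and put $Y_\tau=D_\tau^{-\gamma_+}|\Xi_\tau'|$. By (5.1),
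$$Y_{\tau+m}\ge Y_\tau-C\tau^{\gamma_+}(\tau^{-2}+h).$$
Since $ht_*^{1+\gamma_+}\to0$, these losses sum to at most a constant $C_3$ up to time $t_*+m$.

Take any sequence of empirical runs with $n\to\infty$. Along a subsequence, the runs converge at every fixed step. The limit is a population run, because $\mathcal E_{\mathbf z}\to\mathcal E$ uniformly on $\mathcal C$ and the sample becomes dense.

For the limit run, the argument for the upper bound gives $\Xi_\tau-\Xi_\tau'=O(\tau^{-\gamma_+})$. So (2.1) and (4.8) imply that its sequence $Y_\tau$ is unbounded. Fix a time at which $Y_\tau>C_3+2$. For large $n$ in the subsequence, the empirical value at that time exceeds $C_3+1$. Hence $Y_\tau\ge1$ for some $\tau\in[t_*,t_*+m]$.

By (4.8), some ideal center in the next period is at least $ct_*^{-1-\gamma_+}$ from its $u_j$. Follow its residue class up to time $1/h$, when this distance is $O(h)=o(t_*^{-1-\gamma_+})$. By (5.2), successive points are $O(n^{-1/d})$ apart. Lemma 4.1(c) gives $N\ge cn^{1/d}t_*^{-1-\gamma_+}$. Since the original sequence was arbitrary,
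$$\liminf_{n\to\infty}\frac{\log N}{\log n}\ge\frac1d\Big(1-\frac{1+\gamma_+}{2+\gamma_-}\Big).$$
Let $\gamma_-$ and $\gamma_+$ tend to $\gamma$. □

*Proof of Corollary 2.6.* All quantities now refer to the population. In both examples $\beta=1$, the inputs are uniform, and $y-f_\rho(x)$ is any bounded, conditionally centered noise.

*The Gaussian example.* First consider $m=3$, $Q=I$, and $p=(0.8,0.1,0.1)$. With $\vartheta=\sqrt{48/73}$, we have
$$\langle\hat a_1,\hat a_2\rangle=\langle\hat a_1,\hat a_3\rangle=-\vartheta,\qquad\langle\hat a_2,\hat a_3\rangle=2\vartheta^2-1,\qquad\vartheta>2-2\vartheta^2.$$
After the index $1$, the scores are a fixed multiple of $(0,X,1-X)$. By symmetry, suppose the next index is $2$, so that $X\ge1/2$. By (3.1), the scores become $(\vartheta X,0,1-2\vartheta^2X)$. The first is strictly largest, and using it gives $(0,\vartheta^2X,1-\vartheta^2X)$.

So the larger score evolves by the contraction $X\mapsto\max\{\vartheta^2X,1-\vartheta^2X\}$. On a limit orbit it must equal the fixed point $1/(1+\vartheta^2)>1/2$. The parameter is therefore stable, and its only cycle has the word $1213\,1213\cdots$. The two states following the index $1$ differ by a nonzero multiple of $(0,1,-1)$. By compactness, the cycles of nearby parameters have two such states with nearly the same difference. Multiplying $Q$ by a positive scalar only rescales the orbits.

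Now take $\mathcal X=[-2,2]^d$, $K(x,u)=\exp(-|x-u|^2/\varsigma^2)$, $u_1=0$, $u_2=-u_3=\mathbf e_1$, and $\sigma_j=1$. Fix $p$ near $(0.8,0.1,0.1)$ with $p_2\ne p_3$. After normalization, the functions in (iii) become orthonormal as $\varsigma\to0$. Let $r$ be the element of their span with $\langle r,K_{u_j}\rangle=\|K_0\|^2$ and $\langle r,\nabla K_{u_j}\rangle=0$ for all $j$. Then $\|r-\sum_jK_{u_j}\|=o(\|K_0\|)$, and
$$\frac{\langle r,K_u\rangle}{\|K_0\|^2}-\sum_je^{-|u-u_j|^2/(2\varsigma^2)}\longrightarrow0$$
in $C^2$ with respect to the variable $u/\varsigma$. For small $\varsigma$, the target $f_\rho=\sum_j p_jK_{u_j}+r$ therefore has $f^*=\sum_j p_jK_{u_j}$ and satisfies (i)–(iii).

By symmetry, $\langle\sum_j t_jK_{u_j},\partial_1K_0\rangle=(t_2-t_3)\chi$ for some $\chi>0$. This shows that every cycle splits. It also shows that $u\mapsto\mathcal E(K_u)$ has the nonzero partial derivative $-2(p_2-p_3)\chi$ at $0$, so (iv) holds for $j=1$. It holds for $j=2,3$ because $\mathcal E(g_j)-\mathcal E(f^*)=\|a_j\|^2>\|a_1\|^2$. Theorem 2.4 now applies.

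*The other exponents.* Put $\gamma=1/s-2\in(0,1)$ and $\kappa=\sqrt{6\gamma}$. Let $\mathcal X$ consist of three disjoint closed unit balls, the first two centered at $u_1$ and $u_2$. Define $\varphi:\mathcal X\to(\mathbb R\times\mathbb R^d)^2$ by
$$\varphi(u_1+v)=(1-|v|^2,\kappa v;\,0,0),\qquad\varphi(u_2+v)=(0,0;\,1-|v|^2,\kappa v),$$
and by $\varphi=\varphi_0=(0.45,\,0.05\,\mathbf e_1;\,0.45,\,0)$ on the third ball. Let $\Sigma=\int\varphi\varphi^{\mathsf T}d\rho_{\mathcal X}$ and $K(x,u)=\varphi(x)^{\mathsf T}\Sigma^{-1/2}\varphi(u)$. This is a smooth Mercer kernel, and $K_u\mapsto\varphi(u)$ extends to a linear isometry from the span of the $K_u$ in $L^2(\rho)$ onto Euclidean space.

In these coordinates, take $f_\rho=(2,0;2,0)$. Then $f^*=(\frac12,0;\frac12,0)$, $m=2$, $H_j=3I$, and $S=\gamma I$, and (i)–(iii) hold. The squared distance from $f_\rho$ is less than $5$ for $\varphi_0$, and at least $5$ for elements of $\mathcal D$ centered in the first two balls. So (iv) holds. Moreover, a population run starts in the third ball, and $\alpha_\tau<1$ whenever it uses another ball.

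It remains to verify (2.1). Let $(A_\tau,X_\tau)\in\mathbb R\times\mathbb R^d$ be the first half of the coordinates of $f_\tau$. We claim that $X_\tau$ is a positive multiple of $\mathbf e_1$ for all $\tau\ge1$.

A nontrivial step in the third ball has $b_\tau=1$, since $\langle f_\rho-f,\varphi_0\rangle>0$ for all $f\in\mathcal C$. A step in the second ball multiplies $X_\tau$ by $1-\alpha_\tau$. In the first ball we may assume $b_\tau\ge0$, because otherwise replacing $(b_\tau,v)$ by $(-b_\tau,-v)$ lowers the error or leaves $f_{\tau+1}$ unchanged. If $\lambda=\alpha_\tau b_\tau>0$, then $v$ minimizes
$$\big(2-(1-\alpha_\tau)A_\tau-\lambda+\lambda|v|^2\big)^2+\big|(1-\alpha_\tau)X_\tau+\lambda\kappa v\big|^2.\tag{5.3}$$
The first term has positive derivative in $|v|$ for $v\ne0$. So the minimizer points against $X_\tau$ but stops short of cancelling the second term. This proves the claim.

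For large $\tau$, the first two balls alternate. In the first ball, stationarity of (5.3) gives
$$v=-\frac{\kappa X_{\tau+1}}{2(2-A_{\tau+1})}=-\frac{\kappa X_{\tau+1}}{3+O(1/\tau)}.$$
Since $\alpha_\tau=\Theta_\tau/2+O(\tau^{-2})$, we obtain
$$X_{\tau+2}=\big(1-(1+\gamma)\Theta_\tau+O(\tau^{-2})\big)X_\tau.$$
Comparison with (5.1) gives $|v|\asymp|X_\tau|\asymp D_\tau^{1+\gamma}\asymp\tau^{-1-\gamma}$. Thus (2.1) holds, and Theorem 2.5 gives the exponent $1/(d(2+\gamma))=s/d$. □
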